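# Optimal Generalization Guarantees for Quantum Reservoir Kernels on β-Mixing Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum reservoir kernels learn from a time series by passing windows of it through a fixed quantum system and training a kernel readout on the measured features. The generalization theorem of Aaraba, Cherkaoui, Ahmad and Wang for this architecture requires nearly independent windows, so it discards most of the trajectory. We remove this requirement and determine the worst-case statistical error for every β-mixing profile, window length and stride, up to absolute constants and a logarithm of the confidence level. The statistical error does not depend on the size of the reservoir. The bound holds for every bounded Lipschitz loss, for finitely many measurement shots, and for all Matérn kernels simultaneously. For a trajectory of length $T$ with mixing coefficients $j^{-\alpha}$, $\alpha\ne1$, the rate improves from $T^{-\alpha/(2\alpha+2)}$ to the optimal $T^{-\min\{1/2,\,\alpha/(\alpha+1)\}}$. The main tool is a Rademacher inequality for arbitrary function classes, in which dependence costs only the square root of the sum of the mixing coefficients. It needs no entropy or smoothness assumption.

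## 1 Introduction

A time series learner usually sees one trajectory, and its training examples are dependent windows cut from it. A generalization bound must therefore say how many independent samples the trajectory is worth. The question is central in reservoir computing, where a fixed dynamical system summarizes the past and only a readout is trained [11].

Quantum reservoir computing uses a quantum system for this summary [9]. Risk bounds for families of quantum reservoirs appear in [5, 21], and finite-shot generalization bounds for quantum models in [4]. The work closest to ours is QuaRK, by Aaraba, Cherkaoui, Ahmad and Wang [1], which combines a contractive reservoir, classical shadows and a Matérn kernel readout. Their main result, Theorem 2 of [1], bounds the generalization gap on β-mixing data. It has two limitations. First, it rests on the blocking method [17, 23], so the gap between windows must grow with the sample size. Second, it covers only the squared loss, exact features, and one kernel of smoothness $\nu>1$ chosen before seeing the data.

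The general theory of dependent data avoids the blocking loss under additional structure. Entropy methods [6, 8, 20] give sharp exponents for a fixed Matérn ball, with constants that depend on the feature dimension and the kernel. They do not give a bound uniform in the lengthscale: as it shrinks, the readouts fill the Euclidean ball on any finite set of points, and the uniform entropy integral diverges. Martingale methods [3, 7] are dimension-free but need a smooth Banach space. The excess-risk bounds of [24] are specific to the squared loss. To our knowledge, no earlier bound removes the blocking loss assuming only a Rademacher complexity bound.

We prove such a bound and apply it to QuaRK. Our contributions are as follows.

1. For any function class, the expected uniform deviation on a β-mixing sample is at most $225\,\mathfrak T\sqrt{\tau/N}$. Here $\mathfrak T$ is a worst-case Rademacher constant and $\tau$ is the sum of the mixing coefficients (Theorem 1).
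2. We deduce a generalization bound for QuaRK that holds for every stride, confidence level, bounded Lipschitz loss and shot budget, uniformly over all Matérn kernels (Theorem 2). For the squared loss and a fixed kernel, its leading term can be made independent of the window length (Theorem 3).
3. We prove a matching lower bound for every mixing profile (Theorem 4).

Section 2 fixes the framework. Section 3 describes the learner and states the upper bounds, Section 4 shows that they are sharp, and Section 5 concludes. Proofs are in the appendices.

## 2 Framework and background

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$, and $\epsilon_1,\epsilon_2,\dots$ are independent uniform signs. For a class $\mathcal F$ of real functions on a set $\mathcal Z$, define

$$\mathfrak T(\mathcal F):=\sup\Big\{\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^m\epsilon_ia_if(z_i)\Big| \;:\; m\ge1,\ z_i\in\mathcal Z,\ \sum_ia_i^2=1\Big\}.$$

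Taking $m=1$ shows that $|f|\le\mathfrak T(\mathcal F)$ for all $f\in\mathcal F$. The usual distribution-free Rademacher bounds control this constant. If $\mathbb E\sup_f|\sum_{i\le m}\epsilon_if(z_i)|\le c\sqrt m$ for all $m$ and all points, then $\mathfrak T(\mathcal F)\le\sqrt{\pi/2}\,c$. To see this, repeat $z_i$ a number of times proportional to $a_i^2$, pass to the Gaussian limit, and compare Rademacher with Gaussian averages.

### 2.2 Learning temporal data processes

For σ-fields $\mathcal U,\mathcal V$, the coefficient $\beta(\mathcal U,\mathcal V)\in[0,1]$ is the total variation distance between the joint law and the product of the marginals. A nonincreasing function $b:\mathbb N\to[0,1]$ with $b(0)=1$ is a *mixing profile* of a sequence $(Z_t)$ if

$$\beta\big(\sigma(Z_i:i\le t),\ \sigma(Z_i:i\ge t+j)\big)\le b(j)\qquad\text{for all }t\text{ and all }j\ge1.$$

The data form a stationary process $\mathbf{IO}=((X_t,Y_t):t\le0)$, with $X_t\in\mathcal I\subset\mathbb R^d$ and $|Y_t|\le\Upsilon$. It has a mixing profile $\beta(\cdot)$, which we extend by $\beta(j)=1$ for $j<0$. We assume no particular rate of decay.

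Predictions lie in $[-\Lambda,\Lambda]$. The loss $\ell:[-\Lambda,\Lambda]\times[-\Upsilon,\Upsilon]\to[0,B]$ is measurable and $L$-Lipschitz in its first argument. The squared loss has $B=(\Lambda+\Upsilon)^2$ and $L=2(\Lambda+\Upsilon)$.

### 2.3 Quantum reservoir computers

We use the reservoir of [1]. It consists of $R$ sub-reservoirs of $n$ qubits each. With $\rho_+=|+\rangle\langle+|^{\otimes n}$, sub-reservoir $r$ evolves by

$$\rho_t=\lambda_rV_r(x_t)\rho_{t-1}V_r(x_t)^\dagger+(1-\lambda_r)\rho_+,\qquad V_r(x)=W_r\bigotimes_{j=1}^nR_y\big(\pi\tanh((\Pi x)_j)\big).\tag{1}$$

Here $\lambda_r\in(0,1)$, $\Pi\in\mathbb R^{n\times d}$, and $W_r$ is a product of $R_x$, $R_z$ and $R_{zz}$ rotations. The upper bounds hold for every choice of these parameters made independently of the data. "Almost every reservoir" refers to Lebesgue measure on $\Pi$, the angles and the $\lambda_r$.

## 3 Methodology

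Sections 3.1–3.3 describe the features, the readouts and the training set. Section 3.4 states the guarantees.

### 3.1 Quantum reservoir embedding

Let $\mathcal O$ be a set of Pauli strings of weight at most $k\le n$ that contains all strings of weight one. Start each sub-reservoir in $\rho_+$ and feed it the last $l$ inputs. The expectations of the observables in $\mathcal O$ form the feature vector $\Phi_l\in\mathbb R^{R|\mathcal O|}$. Its limit as $l\to\infty$ is denoted by $\Phi_\infty$. The effect of inputs older than $l$ steps will be bounded by

$$\eta_l:=\Big(\chi\sum_{r=1}^R\lambda_r^{2l+2}\Big)^{1/2},\qquad\chi:=\min\Big\{4|\mathcal O|,\ 2^{k+1}\tbinom nk\Big\}.$$

### 3.2 Reading out the reservoir

For a window of length $w$, we estimate $\Phi_w$ by the mean $\widehat\Phi$ of $M$ random-Pauli classical-shadow snapshots per sub-reservoir [12]. Shots are independent given the data. The snapshot of a string of weight $j$ equals $\pm3^j$ with probability $3^{-j}$, equals zero otherwise, and is unbiased. The value $M=\infty$ means exact features.

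The Matérn kernel with parameters $\nu,\xi>0$ is $\kappa_{\nu,\xi}(u,v)=\varphi_{\nu,\xi}(\|u-v\|_2)$. We use its standard representation

$$\varphi_{\nu,\xi}(x)=\frac1{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-t}\exp\Big(-\frac{\nu x^2}{2\xi^2t}\Big)\,dt.\tag{2}$$

Let $\mathcal H_{\nu,\xi}(\Lambda)$ be the ball of radius $\Lambda$ in its reproducing kernel Hilbert space, and put

$$\mathcal H(\Lambda):=\bigcup_{\nu,\xi>0}\mathcal H_{\nu,\xi}(\Lambda),\qquad\omega_{\nu,\xi}:=\sqrt{2(1-\varphi_{\nu,\xi})}.$$

For $0<p\le1$ with $p<\nu$, the inequality $1-e^{-y}\le y^p$ in (2) gives

$$\omega_{\nu,\xi}(x)^2\le\frac{2\Gamma(\nu-p)}{\Gamma(\nu)}\Big(\frac{\nu x^2}{2\xi^2}\Big)^p.\tag{3}$$

### 3.3 Readout training with empirical risk minimization

The training windows have length $w$ and end at times $t_1<\dots<t_N$ with stride $s\ge1$. They may overlap. Let $\widehat\Phi_i$ be the measured features of window $i$. We consider three risks:

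$$\mathcal R(h):=\mathbb E\,\ell(h(\Phi_\infty),Y_0),\qquad\widehat{\mathcal R}_N(h):=\frac1N\sum_{i=1}^N\ell(h(\widehat\Phi_i),Y_{t_i}),\qquad\mathcal R^{w,M}(h):=\mathbb E\,\widehat{\mathcal R}_N(h).$$

The first is the risk studied in [1], with infinite memory and exact features. The second is minimized in training. The third is the risk of a fixed readout deployed with $w$ inputs and $M$ shots.

### 3.4 Learning theoretic analysis

#### 3.4.1 A Rademacher inequality for weakly-dependent data

We begin with the general inequality, proved in Appendix A.1. It does not assume stationarity.

**Theorem 1 (Rademacher inequality).** *Let $Z_1,\dots,Z_N$ have mixing profile $b$, and let $\mathcal F$ be a countable class of bounded measurable functions. Then*

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{t=1}^N\big(f(Z_t)-\mathbb Ef(Z_t)\big)\Big|\le225\,\mathfrak T(\mathcal F)\Big(N\sum_{j=0}^{N-1}b(j)\Big)^{1/2}.$$

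Dependence thus costs the whole class the same factor as it costs a single function in the classical variance bound. Taking $\mathcal F$ to be a norming set of linear functionals gives the same estimate for bounded vectors in any separable Banach space of Rademacher type 2. Such spaces need not be reflexive [13], so they go beyond the smooth spaces of [3, 7].

The proof assembles the sequence from independent pieces along a dyadic tree, using Goldstein's coupling [10]. The use of this coupling for empirical processes goes back to Rio [20], and our dyadic scheme is in the spirit of that work. The new step is to dominate the coupling errors, in convex order, by a sum of independent vectors. The errors from different scales then add in squares.

#### 3.4.2 Generalization analysis on weakly-dependent data

Put $b(j):=\beta(js-w+1)$ for $0\le j<N$, and $b(j):=0$ for $j\ge N$. For $\delta\in(0,1)$ define

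$$q:=\min\{j\ge1:\ Nb(j)\le\delta j/2\},\qquad\tau:=\sum_{j=0}^{q-1}b(j),\qquad\zeta:=\log(4/\delta).\tag{4}$$

Then $1\le\tau\le q\le N$. The blocking method gives the effective sample size $N/q$. Our main result, proved in Appendix A.2, replaces it by $N/\tau$ in the leading term.

**Theorem 2 (Generalization on weakly-dependent data).** *Let $N,w,s\ge1$, $1\le M\le\infty$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\nu,\xi>0$ and all $h\in\mathcal H_{\nu,\xi}(\Lambda)$,*

$$|\mathcal R^{w,M}(h)-\widehat{\mathcal R}_N(h)|\le\mathcal E:=\underbrace{640(B+12L\Lambda)\sqrt{\frac\tau N}}_{\text{complexity}}+\underbrace{2B\sqrt{\frac{\tau\zeta}N}+\frac{8Bq\zeta}N}_{\text{concentration}},\tag{5}$$

$$|\mathcal R(h)-\widehat{\mathcal R}_N(h)|\le\mathcal E+\underbrace{L\Lambda\,\omega_{\nu,\xi}\Big(\sqrt{\eta_w^2+3^kR|\mathcal O|/M}\Big)}_{\text{truncation and shot noise}}.\tag{6}$$

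The bound (5) does not involve $n$, $R$, $|\mathcal O|$, $M$, $\nu$ or $\xi$. It remains valid when the kernel is tuned on the training data. In particular, an empirical risk minimizer over $\mathcal H(\Lambda)$ has deployed risk within $2\mathcal E$ of the best in that class.

For comparison, Theorem 2 of [1] assumes the squared loss, $M=\infty$, a fixed kernel with $\nu>1$, even $N$, stride $s=w+g$, and $\delta':=\delta-(2N-4)\beta(g)>0$. With $\lambda_\star=\max_r\lambda_r$, its bound on the left side of (6) is

$$\frac{4\sqrt2\Lambda(\Lambda+\Upsilon)+3(\Lambda+\Upsilon)^2\sqrt{\log(4/\delta')}}{\sqrt N}+\frac{4\Lambda(\Lambda+\Upsilon)}\xi\sqrt{\frac{\nu R|\mathcal O|}{\nu-1}}\,\lambda_\star^w.$$

For $N\ge4$ these assumptions force $\tau\le q\le2$. Hence (6) recovers the first term up to an absolute constant, with $\delta$ in place of $\delta'$. By (3) with $p=1$, our truncation term is at most $\lambda_\star\sqrt{\chi/(4|\mathcal O|)}<1$ times theirs.

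Overlap contributes about $w/s$ to $\tau$. For the loss and kernel of [1], this contribution can be replaced by the memory time of the reservoir. The proof is in Appendix A.3.

**Theorem 3 (Long windows).** *Fix $\nu,\xi>0$, and take the squared loss and $M=\infty$. With $l_j=\lceil js/2\rceil$, let*

$$\tilde\tau:=1+\sum_{j=1}^{q-1}\min\big\{b(j),\ \beta(l_j)+2\omega_{\nu,\xi}(\eta_{l_j})\big\}.$$

*With probability at least $1-\delta$, (5) and (6) hold for all $h\in\mathcal H_{\nu,\xi}(\Lambda)$ with $\mathcal E$ replaced by*

$$B(4+3\sqrt\zeta)\sqrt{\tilde\tau/N}+8Bq\zeta/N.$$

Suppose that $\sum_j\beta(j)<\infty$, and fix $\delta$. By (3), $\tilde\tau$ is bounded uniformly in $N$, $w$ and $s$. Since $j\beta(j)$ is bounded, we also have $q\le w+O(\sqrt N)$. Take $s=1$, and let $w$ be a sufficiently large multiple of $\log T$, where $T$ is the trajectory length. The full gap $|\mathcal R-\widehat{\mathcal R}_N|$, including truncation, is then $O(T^{-1/2})$.

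## 4 Analytical validation

We test the analysis against explicit worst-case processes and then compare the resulting rates.

### 4.1 A matching lower bound

With $q$ and $\tau$ as in (4), put

$$\varepsilon_\delta:=\sqrt{\tau/N}+q/N.$$

For the squared loss with $\Lambda=\Upsilon=1$, the bound (5) is at most an absolute constant times $\varepsilon_\delta\log(4/\delta)$. The converse is proved in Appendix B.

**Theorem 4 (Optimality).** *There is an absolute constant $c>0$ with the following property. Take the squared loss, $\Lambda=\Upsilon=1$, $M=\infty$ and $|\mathcal I|\ge2$. For almost every reservoir, all $N,w,s\ge1$, every profile $\beta$ and every $\delta\in(0,c]$, there is a stationary β-mixing process with profile $\beta$ such that*

$$\Pr\Big(\sup_{h\in\mathcal H(1)}|\mathcal R^{w,\infty}(h)-\widehat{\mathcal R}_N(h)|\ge c\,\varepsilon_\delta\Big)>\delta.$$

### 4.2 Rates for a single trajectory

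Fix $w$ and $\delta$, and observe $T$ time steps. We use $s=1$, so $N\asymp T$. If $\beta(j)=j^{-\alpha}$, then $q\asymp T^{1/(\alpha+1)}$. In contrast, the bound of [1] needs $Ng\lesssim T$ and $N\beta(g)\lesssim1$. The statistical errors are as follows.

| Profile $\beta(j)$ | Theorem 2 of [1], best gap | Theorems 2 and 4 |
|---|---|---|
| $e^{-\alpha j}$ | $\sqrt{\log T/T}$ | $T^{-1/2}$ |
| $j^{-\alpha}$, $\alpha>1$ | $T^{-\alpha/(2\alpha+2)}$ | $T^{-1/2}$ |
| $j^{-1}$ | $T^{-1/4}$ | $\sqrt{\log T/T}$ |
| $j^{-\alpha}$, $\alpha<1$ | $T^{-\alpha/(2\alpha+2)}$ | $T^{-\alpha/(\alpha+1)}$ |

For $\alpha\ne1$, Deb and Mukherjee [6] obtain the exponents in the last column for classes of small bracketing entropy. Here they hold without an entropy condition, with constants independent of the reservoir and the kernel.

## 5 Conclusion

At a fixed small failure probability, the worst-case statistical error of QuaRK on β-mixing data is of order $\sqrt{\tau/N}+q/N$. Achieving it requires no gap between windows, and it is unaffected by the number of qubits or by tuning the kernel. Theorem 1 applies equally to any learner with a distribution-free Rademacher bound of order $N^{-1/2}$.

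Some questions remain. The absolute constants in Theorem 2 are not optimized and are larger than those in [1]. A factor of at most order $\log(4/\delta)$ separates the upper and lower bounds. The lower bound concerns (5), and we do not claim that the truncation and shot-noise term in (6) is optimal.

## A Material related to learning-theoretic analysis

### A.1 Proof of Theorem 1

We first establish three claims and a decoupling inequality on trees. We then apply that inequality to the errors of a dyadic coupling.

#### A.1.1 Useful results

In this subsection $\mathcal Z$ is finite, $\mathfrak T=\mathfrak T(\mathcal F)$, and random vectors are bounded and take values in $\mathbb R^{\mathcal Z}$. We write $\mathbf e_z$ for the basis vectors, $|\mu|$ for the $\ell^1$ norm, and

$$\|\mu\|_{\mathcal F}:=\sup_{f\in\mathcal F}\Big|\sum_z\mu(z)f(z)\Big|.$$

The convex order $U\preceq U'$ means that $\mathbb E\psi(U)\le\mathbb E\psi(U')$ for every convex $\psi$. It is preserved by scaling and by independent sums. If $U$ is centered and $\gamma\ge1$, then $U\preceq\gamma U$, because $t\mapsto\mathbb E\psi(tU)$ is convex and minimal at $0$.

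**Claim 1 (Independent sums).** *For independent centered $D_i$,*

$$\mathbb E\Big\|\sum_iD_i\Big\|_{\mathcal F}\le2\mathfrak T\Big(\sum_i\mathbb E|D_i|^2\Big)^{1/2}.$$

*Proof.* By symmetrization, the left side is at most $2\mathbb E\|\sum_i\epsilon_iD_i\|_{\mathcal F}$. Condition on the $D_i$. The function $(\mu_i)\mapsto\mathbb E_\epsilon\|\sum_i\epsilon_i\mu_i\|_{\mathcal F}$ is convex. Its maximum subject to $|\mu_i|\le|D_i|$ is therefore attained at extreme points $\mu_i=\pm|D_i|\mathbf e_{z_i}$, where it is at most $\mathfrak T(\sum_i|D_i|^2)^{1/2}$. Conclude by Jensen's inequality. ∎

The next claim is the finite case of Goldstein's coupling [2, 10].

**Claim 2 (Simultaneous coupling).** *Let $A$ and $Z=(Z_1,\dots,Z_m)$ take finitely many values. There is a copy $Z^*$ of $Z$, independent of $A$, such that for every $j$*

$$\Pr(Z_t\ne Z_t^*\text{ for some }t\ge j)\le\beta\big(\sigma(A),\sigma(Z_j,\dots,Z_m)\big).$$

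*Proof.* Fix a value of $A$. Let $P$ be the conditional law of $Z$ and $Q$ its unconditional law. For $j=1,\dots,m+1$ in turn, partition the words according to their coordinates $j,\dots,m$; the last partition is trivial. Within each cell, match as much unmatched $P$-mass with unmatched $Q$-mass as possible.

The partitions become coarser, so after step $j$ the mass matched inside a cell $C$ is $\min\{P(C),Q(C)\}$. In the resulting coupling, the probability of a disagreement in coordinates $j,\dots,m$ is at most the total variation distance between the corresponding marginals of $P$ and $Q$. Average over $A$. ∎

**Claim 3 (Decoupling a rare perturbation).** *Let $U$ and $S$ be centered and equal outside an event $A$ of probability $p<1$. There is a centered $D$, independent of $U$, such that*

$$S\preceq\frac U{1-p}+D,\qquad\mathbb E|D|^2\le\frac{\mathbb E[|S|^2\mathbf 1_A]}{1-p}.$$

*Proof.* Assume $p>0$, since otherwise $D=0$ works. Take independent variables $U_0,U_1,S_1,\theta$. Here $U_0$ has the law of $U$ given $A^c$, the variables $U_1$ and $S_1$ have the laws of $U$ and $S$ given $A$, and $\theta$ is Bernoulli with mean $p$. Put $\mu=\mathbb EU_0$. Centering gives

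$$p\,\mathbb EU_1=p\,\mathbb ES_1=-(1-p)\mu.$$

The vector $(1-\theta)U_0+\theta U_1$ has the law of $U$. Its conditional mean given $U_0$ is $(1-p)(U_0-\mu)$. Hence $U_0-\mu\preceq U/(1-p)$.

Let $D=(1-\theta)\mu+\theta S_1$. It is centered and independent of $U_0$, and $S$ has the law of $(1-\theta)(U_0-\mu)+D$. Jensen's inequality, conditionally on $(\theta,S_1)$, gives $S\preceq(U_0-\mu)+D$. This proves the first assertion. Finally,

$$\mathbb E|D|^2=(1-p)|\mu|^2+p\,\mathbb E|S_1|^2\le\Big(\frac{p^2}{1-p}+p\Big)\mathbb E|S_1|^2=\frac{\mathbb E[|S|^2\mathbf 1_A]}{1-p}.\qquad∎$$

**Proposition 1 (Rare perturbations on a tree).** *Attach independent random seeds to the nodes of a complete binary tree of height $H$, with leaves at height $0$. For each node $v$, let $\Delta_v$ be a centered function of the seeds in the subtree rooted at $v$. Suppose that nodes of height $i$ satisfy $|\Delta_v|\le c2^i$ and $\Pr(\Delta_v\ne0)\le p_i$, where $\sum_ip_i\le1/3$. Then*

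$$\mathbb E\Big\|\sum_v\Delta_v\Big\|_{\mathcal F}\le25\,c\,\mathfrak T\Big(2^H\sum_{i=0}^H2^ip_i\Big)^{1/2}.$$

*Proof.* By scaling, assume $c=1$. Write $u\le v$ when $u$ lies in the subtree rooted at $v$. Put $S_v=\sum_{u\le v}\Delta_u$ and $A_v=\{\Delta_v\ne0\}$.

Outside $A_v$, the vector $S_v$ equals the sum of the two independent vectors $S_{v'},S_{v''}$ of its children, or zero if $v$ is a leaf. Apply Claim 3 at each node and induct on the height. For $v$ of height $i$, this gives

$$S_v\preceq\Big(\prod_{l\le i}(1-p_l)^{-1}\Big)\sum_{u\le v}D_u,$$

where the $D_u$ are independent and centered, with $\mathbb E|D_u|^2\le\frac32\mathbb E[|S_u|^2\mathbf 1_{A_u}]$. The product is at most $3/2$. Claim 1 yields

$$\mathbb E\Big\|\sum_v\Delta_v\Big\|_{\mathcal F}\le3\sqrt{3/2}\;\mathfrak T\Big(\sum_v\mathbb E[|S_v|^2\mathbf 1_{A_v}]\Big)^{1/2}.\tag{7}$$

Fix $v$ of height $i$. For $l\le i$, let $K_l$ count the nodes $u\le v$ of height $l$ for which $A_u$ occurs. Then $|S_v|\le\sum_{l\le i}2^lK_l$.

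Nodes of equal height have disjoint subtrees. Thus $K_l$ is a sum of $m=2^{i-l}$ independent indicators, each of mean at most $p_l\le1/3$. It follows that $\mathbb EK_l\le mp_l$ and

$$\mathbb E(K_l-\mathbb EK_l)^4\le mp_l+3m(m-1)p_l^2\le m^2p_l.$$

By Hölder's inequality,

$$\|K_l\mathbf 1_{A_v}\|_{L^2}\le mp_l\sqrt{p_i}+\sqrt m\,(p_lp_i)^{1/4}.$$

Put $x_l=\sqrt{2^lp_l}$. Multiplying by $2^l$ and summing over $l$ gives

$$\big\||S_v|\mathbf 1_{A_v}\big\|_{L^2}\le2^{i/2}\Big(\frac{x_i}3+\sum_{l\le i}2^{-(i-l)/4}\sqrt{x_lx_i}\Big)=:2^{i/2}y_i.$$

Using $\sqrt{x_lx_i}\le(x_l+x_i)/2$ and Young's convolution inequality, we get

$$\|y\|_2\le\Big(\frac13+\frac1{1-2^{-1/4}}\Big)\|x\|_2\le6.7\,\|x\|_2.$$

There are $2^{H-i}$ nodes of height $i$, so the sum on the right of (7) is at most $2^H\|y\|_2^2$. The result follows because $3\sqrt{3/2}\cdot6.7<25$. ∎

#### A.1.2 Proof of Theorem 1

*Reductions.* Assume $\mathfrak T<\infty$. By monotone convergence we may take $\mathcal F$ finite. Partition $\mathcal Z$ into finitely many measurable cells on which every $f\in\mathcal F$ has arbitrarily small oscillation, and replace each $Z_t$ by a representative of its cell. This preserves the profile and does not increase $\mathfrak T$. Hence we may also take $\mathcal Z$ finite.

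Set $b(j)=0$ for $j\ge N$. In this proof, let $\tau=\sum_jb(j)\ge1$ and $a=\lceil6\tau\rceil\le7\tau$. If $N\le a$, the trivial bound $2N\mathfrak T$ suffices. Otherwise, pad the sequence with constants to length $N'=a2^J<2N$. The padded sequence still has profile $b$.

Put $p_i=b(a2^i)$. By monotonicity, $a2^{i-1}p_i\le\sum_{a2^{i-1}<j\le a2^i}b(j)$. Therefore

$$\sum_{i\ge0}p_i\le\sum_{i\ge0}2^ip_i\le\frac{2\tau}a\le\frac13.\tag{8}$$

*Dyadic coupling.* For $0\le j\le J$, partition $[N']$ into consecutive intervals of length $a2^j$, called the intervals of level $j$. Give each interval $I$ an independent seed. We construct a word $Z^I$ with the law of $(Z_t)_{t\in I}$, using only the seeds of intervals contained in $I$.

At level $0$, sample this law directly. For an interval $I$ of higher level, with halves $I_-$ and $I_+$, the words $Z^{I_-}$ and $Z^{I_+}$ are independent. They therefore have the joint law of $(A,Z^*)$ in Claim 2, applied with $A=(Z_t)_{t\in I_-}$ and $Z=(Z_t)_{t\in I_+}$. Use the seed of $I$ to sample $Z$ from its conditional law given $(A,Z^*)$, and set $Z^I=(A,Z)$.

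By telescoping, $\sum_t(\mathbf e_{Z_t}-\mathbb E\mathbf e_{Z_t})$ has the law of

$$\sum_{I\text{ of level }0}\ \sum_{t\in I}\big(\mathbf e_{Z^I_t}-\mathbb E\mathbf e_{Z^I_t}\big)+\sum_{I\text{ of level}\ge1}\ \sum_{t\in I_+}\big(\mathbf e_{Z^I_t}-\mathbf e_{Z^{I_+}_t}\big).\tag{9}$$

Every summand is centered. We split the second sum according to the distance $t-\max I_-$.

*Short distances.* Collect the first sum in (9) and all terms at distance at most $a$. Level $j$ contributes $2^{J-j}$ independent centered vectors of $\ell^1$ norm at most $2a$. By Claim 1, their total contribution to the expected supremum is at most

$$\sum_{j\ge0}4a\,\mathfrak T\,2^{(J-j)/2}\le37\,\mathfrak T\sqrt{N'\tau}.$$

*Long distances.* For $I$ of level $j$ and $0\le i\le j-2$, let $\Delta_{I,i}$ be the sum of its terms at distances in $(a2^i,a2^{i+1}]$. Then $|\Delta_{I,i}|\le2a2^i$, and Claim 2 gives $\Pr(\Delta_{I,i}\ne0)\le p_i$.

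Fix $m$ with $2\le m\le J$. The intervals of level at least $m$ form a binary tree of height $J-m$; assign the seeds of smaller intervals to its leaves. The vectors $\Delta_{I,i}$ with $I$ of level $i+m$ satisfy Proposition 1 with $c=2a$. By (8), their sum has expected seminorm at most

$$50a\,\mathfrak T\sqrt{2^{J-m}\cdot2\tau/a}=50\sqrt2\cdot2^{-m/2}\,\mathfrak T\sqrt{N'\tau}.$$

Summing over $m\ge2$ gives at most $121\,\mathfrak T\sqrt{N'\tau}$. The theorem follows from $N'<2N$ and $(37+121)\sqrt2<225$. ∎

### A.2 Proof of Theorem 2

The proof has three steps. We turn Theorem 1 into a tail bound, bound the complexity of the readouts, and compare the deployed risk with the ideal one.

#### A.2.1 A tail bound

We use the Klein–Rio form of Talagrand's inequality [14, Theorem 1.1]. Let $S=\sup_g\sum_ig_i(U_i)$, where the $U_i$ are independent, the supremum is countable, $\mathbb Eg_i(U_i)=0$ and $|g_i|\le H$. Put $V=\sup_g\operatorname{Var}\sum_ig_i(U_i)$. Then, for $x>0$,

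$$\Pr(S\ge\mathbb ES+x)\le\exp\Big(-\frac{x^2}{2(V+2H\,\mathbb ES)+3Hx}\Big).$$

Solve for $x$ and use $2\sqrt{H\zeta\,\mathbb ES}\le\mathbb ES+H\zeta$. With probability at least $1-e^{-\zeta}$,

$$S\le2\,\mathbb ES+\sqrt{2V\zeta}+4H\zeta.\tag{10}$$

**Corollary 1.** *Let $Z_1,\dots,Z_N$ have a profile $b$ that vanishes from $N$ on, and define $q,\tau,\zeta$ by (4). Let $\mathcal F$ be a countable class of measurable functions with values in $[0,B]$. With probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F}\Big|\sum_t\big(f(Z_t)-\mathbb Ef(Z_t)\big)\Big|\le640\,\mathfrak T(\mathcal F)\sqrt{N\tau}+2B\sqrt{N\tau\zeta}+8Bq\zeta.$$

*Proof.* As in [23], cut $[N]$ into consecutive blocks of length $q$, the last possibly shorter, and treat odd and even blocks separately. Replace the blocks of one parity by independent copies, one at a time. Each block after the first costs at most $b(q)$ in total variation. The total cost for both parities is at most $Nb(q)/q\le\delta/2$.

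Concatenate the independent blocks of one parity into a sequence of length $N_1$. This sequence has profile $b(j)\mathbf 1_{j<q}$. By Theorem 1, its uniform deviation $S$ satisfies $\mathbb ES\le225\,\mathfrak T(\mathcal F)\sqrt{N_1\tau}$.

The function $(f(z)-B/2)(f(z')-B/2)$ has oscillation at most $B^2/2$. Covariances at lag $j$ are therefore at most $B^2b(j)/2$, which gives $V\le B^2N_1\tau$. Apply (10) to the centered block sums of $\pm f$, with $H=Bq$.

Add the bounds for the two parities, whose lengths satisfy $\sqrt{N_1}+\sqrt{N_2}\le\sqrt{2N}$. The total failure probability is at most $2e^{-\zeta}+\delta/2=\delta$. ∎

#### A.2.2 Complexity of the readout class

The reduction of kernel selection to a Rademacher chaos is due to Ying and Campbell [22]. We need a weighted version, which we prove by the bisection argument of Móricz [18].

**Claim 4.** *The class $\mathcal F=\{(u,y)\mapsto\ell(h(u),y):h\in\mathcal H(\Lambda)\}$ satisfies $\mathfrak T(\mathcal F)\le B+12L\Lambda$.*

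*Proof.* Fix points $(u_i,y_i)$ and nonzero weights with $\sum_ia_i^2=1$. List the pairs $i<j$ by increasing distance $\|u_i-u_j\|_2$. Let $Q_l$ be the sum of $\epsilon_i\epsilon_ja_ia_j$ over the first $l$ pairs. Every $\varphi_{\nu,\xi}$ is nonincreasing with values in $[0,1]$. The reproducing property and summation by parts give

$$\sup_{h\in\mathcal H(\Lambda)}\Big|\sum_i\epsilon_ia_ih(u_i)\Big|^2\le\Lambda^2\big(1+2\max_l|Q_l|\big).$$

For any list of distinct pairs, put $\sigma^2=\sum a_i^2a_j^2$, summed over the list. We show by induction on its length that $\|\max_l|Q_l|\|_{L^4}\le19\sigma$. Choose $l_0$ so that the pairs strictly before it and those strictly after it each contribute at most $\sigma^2/2$. Let $M_-$ and $M_+$ be the largest absolute partial sums of these two sublists. Then

$$\max_l|Q_l|\le|Q_{l_0}|+\max\{M_-,M_+\}.$$

Bonami's lemma [19] states that $\|Q\|_{L^4}\le3\|Q\|_{L^2}$ for polynomials of degree two in the signs. The $L^4$ norm is thus at most $3\sigma+2^{1/4}\cdot19\sigma/\sqrt2\le19\sigma$, which completes the induction.

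The full list has $\sigma^2\le1/2$. Hence $\mathfrak T(\mathcal H(\Lambda))\le\Lambda(1+19\sqrt2)^{1/2}\le6\Lambda$.

The contraction principle [16, Theorem 4.12] states that applying $L$-Lipschitz maps vanishing at $0$ to the coordinates multiplies an expected absolute Rademacher supremum by at most $2L$. Apply it to $t\mapsto a_i(\ell(t/a_i,y_i)-\ell(0,y_i))$, extending $\ell$ by clipping its first argument. Adding $\mathbb E|\sum_i\epsilon_ia_i\ell(0,y_i)|\le B$ proves the claim. ∎

#### A.2.3 Bounding the deviation of the deployed risk from the ideal one

The following argument refines Proposition 2 of [1] and adds shot noise.

**Proposition 2.** *For $1\le l<l'\le\infty$, we have $\|\Phi_{l'}-\Phi_l\|_2\le\eta_l$. Moreover, for $h\in\mathcal H_{\nu,\xi}(\Lambda)$, the difference $|\mathcal R(h)-\mathcal R^{w,M}(h)|$ is at most the last term of (6).*

*Proof.* Consider sub-reservoir $r$ just before the last $l$ inputs. One run is in the state $\rho_+$, and the other is in $\lambda_r\sigma_0+(1-\lambda_r)\rho_+$ for some state $\sigma_0$. By (1), the final states differ by $\lambda_r^{l+1}(\sigma-\sigma')$ for two states $\sigma,\sigma'$.

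It remains to bound $\sum_{P\in\mathcal O}(\operatorname{Tr}P(\sigma-\sigma'))^2$ by $\chi$. Each term is at most $4$. Alternatively, the strings supported in a fixed set $K$ of $k$ qubits contribute at most $2^k\|\sigma_K-\sigma'_K\|_{\rm HS}^2\le2^{k+1}$, by Parseval's identity for the reduced states. Summing over $K$, and then over $r$, proves the first assertion.

Given the data, $\widehat\Phi$ has mean $\Phi_w$, and each coordinate has variance at most $3^k/M$. Hence

$$\mathbb E\|\widehat\Phi-\Phi_\infty\|_2^2\le\eta_w^2+3^kR|\mathcal O|/M.$$

The reproducing property gives $|h(u)-h(v)|\le\Lambda\,\omega_{\nu,\xi}(\|u-v\|_2)$. By (2), the function $x\mapsto\omega_{\nu,\xi}(\sqrt x)$ is increasing and concave. The second assertion follows from stationarity, the Lipschitz property of $\ell$ and Jensen's inequality. ∎

#### A.2.4 Proof of Theorem 2

Put $Z_i=(\widehat\Phi_i,Y_{t_i})$. This is a function of the data at times $t_i-w+1,\dots,t_i$ and of an independent measurement seed. Adjoining independent seeds does not change β-coefficients. The end of window $i$ and the start of window $i+j$ are $js-w+1$ steps apart. Hence $(Z_i)$ has the profile $b$ of Section 3.4.2.

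The features lie in a compact cube, on which the readouts form a separable set of continuous functions. All suprema may therefore be restricted to a countable subclass. Corollary 1 and Claim 4 give (5), and Proposition 2 then gives (6). ∎

### A.3 Proof of Theorem 3

We use the standard Hilbert-space lifting of the squared loss, as in the analysis of kernel regression [3]. For $z=(u,y)$, set

$$\psi(z)=\big(\sqrt\Lambda\,\kappa_{\nu,\xi}(u,\cdot),\,-y/\sqrt\Upsilon\big),\qquad G(z)=\frac{\psi(z)\otimes\psi(z)}{\Lambda+\Upsilon}.$$

Then $\langle G(z),G(z')\rangle\in[0,1]$. The vector $\theta_h=(h/\sqrt\Lambda,\sqrt\Upsilon)$ has squared norm at most $\Lambda+\Upsilon$, and $h(u)-y=\langle\theta_h,\psi(z)\rangle$. The squared loss is therefore a linear functional of $G(z)$ of norm at most $B$.

Write $G_i=G(Z_i)$ and $C_j=\mathbb E\langle G_1-\mathbb EG_1,\,G_{1+j}\rangle$. Since the inner products lie in $[0,1]$, we have $C_j\le b(j)$. We claim that also, for $j\ge1$,

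$$C_j\le\beta(l_j)+2\omega_{\nu,\xi}(\eta_{l_j}).$$

Note that $js-l_j+1\ge l_j$. If $l_j\ge w$, the claim follows from $b(j)\le\beta(l_j)$. Otherwise, let $G'$ be $G_{1+j}$ recomputed from the last $l_j$ inputs only. Mixing gives $\mathbb E\langle G_1-\mathbb EG_1,G'\rangle\le\beta(l_j)$. Proposition 2 gives $\|G_{1+j}-G'\|\le2\omega_{\nu,\xi}(\eta_{l_j})$. Since $\mathbb E\|G_1-\mathbb EG_1\|\le1$, the claim follows.

Now repeat the proof of Corollary 1. For the independent blocks of one parity, these covariance bounds give $\mathbb E\|\sum_i(G_i-\mathbb EG_i)\|^2\le2N_1\tilde\tau$. Thus $\mathbb ES\le B\sqrt{2N_1\tilde\tau}$ and $V\le2B^2N_1\tilde\tau$. Applying (10) and adding the two parities gives

$$B(4+2\sqrt{2\zeta})\sqrt{N\tilde\tau}+8Bq\zeta.$$

Divide by $N$ and apply Proposition 2. ∎

## B Additional details for the analytical validation

We prove Theorem 4 with two processes. The first accounts for overlapping windows, and the second for slow mixing. We use the Paley–Zygmund inequality in the form

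$$\Pr\big(S^2\ge\tfrac12\mathbb ES^2\big)\ge\frac{(\mathbb ES^2)^2}{4\,\mathbb ES^4}.$$

Constants implicit in $\gtrsim$ and $\lesssim$ are absolute. "The gap" means the supremum in Theorem 4.

### B.1 A process with rare inputs

We first need the analytic argument of Proposition 1 of [1], which works without its assumption on the number of qubits.

**Claim 5 (Separation).** *For every $n\ge1$, two distinct windows have distinct features $\Phi_w$ for almost every reservoir.*

*Proof.* Let $j$ be the first position, counted from the end, at which the windows differ. For almost every $\Pi$, the two encoding angles of qubit 1 differ at that position. Set all angles of $W_1$ to zero and write $\lambda=\lambda_1$. If $A_l$ is the sum of the last $l$ encoding angles of qubit 1, then on that qubit

$$\langle X\rangle-\mathrm i\langle Z\rangle=\lambda^we^{\mathrm iA_w}+(1-\lambda)\sum_{l=0}^{w-1}\lambda^le^{\mathrm iA_l}.$$

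In the difference between the two windows, the coefficient of $\lambda^j$ is $e^{\mathrm iA_j}-e^{\mathrm iA_j'}$. It is nonzero because $0<|A_j-A_j'|<2\pi$. The squared feature distance is therefore a nonzero real-analytic function of the angles and contraction factors, so its zero set has measure zero. ∎

**Proposition 3.** *Let $u=\min\{N,\lceil w/s\rceil\}$. For almost every reservoir, there is an i.i.d. process for which the gap is $\gtrsim\sqrt{u/N}$ with probability $\gtrsim1$.*

*Proof.* Fix two inputs $x^\circ\ne x^\bullet$. Let $Y_t=0$, and let $X_t=x^\circ$ with probability $2^{-1/w}$ and $X_t=x^\bullet$ otherwise. Let $I_i$ indicate that window $i$ contains only $x^\circ$, and let $\Phi^\circ$ be the feature vector of that constant window.

By Claim 5, almost every reservoir separates the constant window from all other windows on these two inputs, for every $w$. The readout $\kappa_{\nu,\xi}(\Phi^\circ,\cdot)$ has norm one, and its loss on window $i$ tends to $I_i$ as $\xi\to0$. The gap is therefore at least $|S|/N$, where $S=\sum_i(I_i-\frac12)$.

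We have

$$\operatorname{Cov}(I_i,I_{i+j})=\tfrac14\big(2^{(1-js/w)_+}-1\big).$$

This is nonnegative, and it is at least $1/10$ when $js\le w/2$. Each $i$ has at least $u/2$ indices $i'\in[N]$ with $|i-i'|s\le w/2$. Hence $\mathbb ES^2\ge Nu/20$.

Cut $[N]$ into blocks of length $u$. Blocks of equal parity are independent, and their centered sums are bounded by $u$. Thus $\mathbb ES^4\lesssim(Nu)^2$. The Paley–Zygmund inequality completes the proof. ∎

### B.2 A process with long bursts

The second process is a signed version of the classical $M/G/\infty$ model.

**Proposition 4.** *Let $1\le m\le N$ and $\delta\in(0,1)$. Let $\gamma_0\ge\dots\ge\gamma_{m-1}$ satisfy $\gamma_j\le\beta((j+1)s)$ and $N\gamma_{m-1}\ge\delta m/2$. Put $\tau'=\sum_{j<m}\gamma_j$. There is a stationary process of finite dependence range, with profile $\beta$, for which the gap is $\gtrsim\sqrt{\tau'/N}+m/N$ with probability $\gtrsim\delta$.*

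*Proof.* Put $\gamma_j=0$ for $j\ge m$, and $\pi_j=(\gamma_{j-1}-\gamma_j)/4$. Independently for each integer time and each $j\in[m]$, start a Poisson number of *bursts* with mean $\pi_j/(js)$. Each such burst covers $js$ consecutive times and carries an independent uniform sign. The mean number of bursts covering a given time is $\gamma_0/4\le1/4$.

If exactly one burst covers $t$, let $\sigma_t$ be its sign; otherwise let $\sigma_t=0$. Take constant inputs and $Y_t=\sqrt{(1+\sigma_t)/2}$. The readout $h=0$ shows that the gap is at least $|S|/(2N)$, where $S=\sum_i\sigma_{t_i}$.

*Mixing.* Fix $g\ge1$. The probability that some burst covers both $0$ and $g$ is at most

$$\sum_{j:\,js>g}\pi_j=\gamma_{\lfloor g/s\rfloor}/4\le\beta(g)/4.$$

Deleting such bursts makes the times up to $0$ independent of the times from $g$ on. It changes the joint law and each of its two marginals by at most $\beta(g)/4$ in total variation. Hence $\beta$ is a profile of the process.

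*Moments.* For a burst $e$, let $\bar n_e\le m$ be the number of sample times $t_i$ that it covers. Let $n_e$ be the number of these that no other burst covers. Given the locations of the bursts, $S$ is a Rademacher sum with weights $n_e$.

The Mecke formula [15, Theorem 4.1] computes an expected sum over bursts by inserting one burst into an independent copy of the process and integrating against the intensity. An inserted burst satisfies

$$\mathbb E(\bar n_e-n_e)\le\bar n_e/4.\tag{11}$$

Put $v=\mathbb E\sum_e\bar n_e^2$. By (11) and Jensen's inequality, $\mathbb ES^2\ge9v/16$. The Poisson sum $\sum_e\bar n_e^2$ has variance at most $m^2v$, so $\mathbb ES^4\le3(v^2+m^2v)$. Counting pairs of sample times, and keeping only those with $|i-i'|\le j/2$, gives

$$v=\sum_{j=1}^m\pi_j\sum_{i,i'\in[N]}\Big(1-\frac{|i-i'|}j\Big)_+\ge\frac N4\sum_jj\pi_j=\frac{N\tau'}{16}.$$

*The case $N\tau'\ge m^2$.* Here $\mathbb ES^4\le51v^2$. By the Paley–Zygmund inequality, $|S|\gtrsim\sqrt{N\tau'}\ge m$ with probability $\gtrsim1$.

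*The case $N\tau'<m^2$.* At least $N$ runs of $m$ consecutive integers have at least $m/2$ elements in $[N]$. The number $\bar K$ of bursts of length $ms$ with $\bar n_e\ge m/2$ is therefore Poisson with mean $\mu\ge N\pi_m/m\ge\delta/8$.

Let $K$ count those among them with $n_e\ge\bar n_e/2$. By (11) and Markov's inequality, $\mathbb EK\ge\mu/2$. Hence

$$\Pr(K\ge1)\ge\frac{(\mathbb EK)^2}{\mathbb E\bar K^2}\ge\frac\mu{4(1+\mu)}\ge\frac\delta{36}.$$

On this event some weight $n_e$ is at least $m/4$. For at least one of the two values of its sign, $|S|\ge m/4$. Thus $|S|\ge m/4>\sqrt{N\tau'}/4$ with probability at least $\delta/72$. ∎

### B.3 Proof of Theorem 4

We first show that, for every $\delta\in(0,1)$, some process with profile $\beta$ has gap $\gtrsim\varepsilon_\delta$ with probability at least $c_1\delta$, where $c_1>0$ is absolute. Put $o=\lceil w/s\rceil+1$, and let $u$ be as in Proposition 3.

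If $q\le2o$, then $q\le4u$ and $\varepsilon_\delta\le2\sqrt{q/N}\le4\sqrt{u/N}$. Proposition 3 applies.

If $q>2o$, put $m=q-o$ and $\gamma_j=b(j+o)$ for $0\le j<m$. Then $\gamma_j\le\beta((j+1)s)$. The minimality of $q$ gives $N\gamma_{m-1}>\delta(q-1)/2\ge\delta m/2$, so the hypotheses of Proposition 4 hold. Also $o\le2u$, $\tau\le o+\tau'$ and $q\le2m$. Therefore

$$\varepsilon_\delta\le\sqrt{2u/N}+\big(\sqrt{\tau'/N}+2m/N\big).$$

Use Proposition 3 if the first term is the larger one, and Proposition 4 otherwise.

Finally, fix an integer $K>1/c_1$ and let $\delta<1/K$. Write $q_\delta,\tau_\delta$ for the quantities in (4). Since $b$ is nonincreasing, $q_\delta\le Kq_{K\delta}$ and $\tau_\delta\le K\tau_{K\delta}$. Hence $\varepsilon_\delta\le K\varepsilon_{K\delta}$. The process constructed for the level $K\delta$ has gap $\gtrsim\varepsilon_\delta$ with probability at least $c_1K\delta>\delta$. ∎
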